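\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vp}{\varepsilon}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The von Bahr--Esseen inequality via the law of cosines]{The exact von~Bahr--Esseen-type inequality in Hilbert spaces via the law of cosines}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{60E15; 60B11; 60G42}

\keywords{von~Bahr--Esseen-type inequalities; best constants; martingales; random vectors in Hilbert spaces}

\begin{abstract}
Pinelis found the best constant in a von~Bahr--Esseen-type inequality for the $p$th moments, $1<p\le2$, of martingales and, more generally, v-martingales in separable Hilbert spaces. His proof transfers an earlier real-valued theorem by spherical averaging and finite-dimensional approximation. A direct proof is given here, which does not assume the real case and rests on the sign of one derivative. The same argument yields the best constant for convex moment functions $f$ on $[0,\infty)$ with $f(0)=f'(0)=0$ and a continuous concave derivative.
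\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The purpose of this note is to give a short, self-contained proof of the main inequality of Pinelis's paper \cite{spherical}, Theorem~3.1 there. Throughout, $H$ is a real separable Hilbert space; a complex space is covered by taking the real part of its inner product. Unless otherwise stated, $p\in(1,2]$. Let
\begin{equation}\label{eq:C}
	\ell(r):=(1-r)^p-r^p+pr^{p-1},\qquad
	C_p:=\sup_{0<r<1}\ell(r)=\max_{0\le r\le1}\ell(r).
\end{equation}
The theorem says that
\begin{equation}\label{eq:main}
	\E\|S_n\|^p\le\E\|X_1\|^p+C_p\sum_{j=2}^n\E\|X_j\|^p
\end{equation}
whenever the random vectors $X_1,\dots,X_n$ in $H$ and their partial sums $S_j$ satisfy $\E(X_j|S_{j-1})=0$ for $j\ge2$.

The proof in \cite{spherical} has three stages. The case $H=\R$, which determines the constant, is quoted from \cite{AFA}, where it is part of a theorem on a cone of moment functions. Averaging over the unit sphere then gives the case $H=\R^d$. A limit over finite-dimensional projections gives the general case.

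One observation will replace all three stages. By the law of cosines,
\begin{equation}\label{eq:cos}
	2\ip xy=\|x+y\|^2-\|x\|^2-\|y\|^2.
\end{equation}
So, once $\|x\|$ and $\|y\|$ are fixed, the difference between $\|x+y\|^p$ and its tangent approximation at $x$ depends only on $\|x+y\|$. As a function of that length, it rises up to the point $\|x\|$ and falls afterwards. The constant $C_p$ can be read off from this, in every dimension at once.

The calculation is done in Section~\ref{pointwise}, and \eqref{eq:main} and its optimality are deduced in Section~\ref{exact}. Section~\ref{extensions}, which is not needed for \eqref{eq:main}, treats other moment functions and the general transfer theorem of \cite{spherical}.

\section{A tangent inequality for the $p$th power of the norm}\label{pointwise}

Let $J(x):=p\|x\|^{p-2}x$ for $x\in H\setminus\{0\}$, and let $J(0):=0$.

\begin{lemma}\label{lem}
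For $p\in(1,2]$ and all $x$ and $y$ in $H$,
\begin{equation}\label{eq:tangent}
	\|x+y\|^p-\|x\|^p-\ip{J(x)}y\le C_p\|y\|^p.
\end{equation}
\end{lemma}

\begin{proof}
The cases $x=0$ and $y=0$ are trivial, since $C_p\ge\ell(0)=1$. By homogeneity, we may therefore assume that $\|y\|=1$ and $a:=\|x\|>0$. Put $b:=\|x+y\|$. By \eqref{eq:cos}, the left-hand side of \eqref{eq:tangent} equals $R(b)$, where
\begin{equation*}
	R(t):=t^p-a^p-\tfrac p2\,a^{p-2}(t^2-a^2-1).
\end{equation*}
Since $R'(t)=pt\,(t^{p-2}-a^{p-2})$ for $t>0$, the function $R$ is nondecreasing on $[0,a]$ and nonincreasing on $[a,\infty)$.

If $a\le1/2$, then $b\ge1-a\ge a$ by the triangle inequality, and so
\begin{equation*}
	R(b)\le R(1-a)=\ell(a)\le C_p.
\end{equation*}
If $a>1/2$, then
\begin{equation*}
	R(b)\le R(a)=\tfrac p2\,a^{p-2}\le p\,2^{1-p}=\ell(1/2)\le C_p.\qedhere
\end{equation*}
\end{proof}

Inequalities of this form are familiar in the geometry of Banach spaces, in particular of $L^p$; see e.g.\ Xu \cite{xu}. What is offered here is the proof, and no novelty is claimed for \eqref{eq:tangent} itself.

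A close relative is the reverse inequality for $p\ge2$ and vectors in $\mathbb C^N$, with the sharp constant $\min_{0<r<1/2}\ell(r)$, stated by Frank and Seiringer \cite[(2.13)]{FS}; see also \cite{HT}. In \cite[Lemma~2.6 and Remark~2.7]{FS} its scalar case is recovered as a limit of a more elaborate inequality. The passage from real to complex numbers there uses an idea akin to the one above: a modulus is fixed, and convexity in the remaining variable is exploited. For $p\ge2$, the monotonicity pattern of $R$ is reversed, so that the proof of Lemma~\ref{lem} also gives the Frank--Seiringer inequality in $H$.

\section{The moment inequality and its exactness}\label{exact}

Let $X_1,\dots,X_n$ be random vectors in $H$, and put $S_j:=X_1+\dots+X_j$. In the terminology of \cite{AFA,spherical}, $(S_j)_{j=1}^n$ is a \emph{v-martingale} if $X_j$ is integrable and $\E(X_j|S_{j-1})=0$ for $j=2,\dots,n$. Nothing is required of $X_1$, and every martingale qualifies.

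For $H=\R$, the bound \eqref{eq:main} with the constant $2$ goes back to von~Bahr and Esseen \cite{BE}. The best constant was identified by Pinelis, first for $H=\R$ \cite[Theorem~1.1 and Proposition~1.8]{AFA} and then in general \cite[Theorem~3.1]{spherical}:

\begin{theorem}[Pinelis]\label{th:main}
Let $p\in(1,2]$. Then \eqref{eq:main} holds for every v-martingale $(S_j)_{j=1}^n$ in $H$. If $H\ne\{0\}$ and $n\ge2$, then $C_p$ cannot be replaced by a smaller number, even for independent zero-mean $X_j$'s.
\end{theorem}

\begin{proof}
We may assume that the right-hand side of \eqref{eq:main} is finite, so that all the $X_j$'s and $S_j$'s have finite $p$th moments. Let $2\le j\le n$. By H\"older's inequality, $\|J(S_{j-1})\|\,\|X_j\|=p\|S_{j-1}\|^{p-1}\|X_j\|$ is integrable. Hence
\begin{equation*}
	\E\ip{J(S_{j-1})}{X_j}=\E\ip{J(S_{j-1})}{\E(X_j|S_{j-1})}=0,
\end{equation*}
and Lemma~\ref{lem} with $x=S_{j-1}$ and $y=X_j$ yields
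\begin{equation*}
	\E\|S_j\|^p-\E\|S_{j-1}\|^p\le C_p\E\|X_j\|^p.
\end{equation*}
Summing over $j$, we get \eqref{eq:main}.

For the optimality it is enough to work on a line in $H$, which we identify with $\R$. Suppose that \eqref{eq:main} holds with $C$ in place of $C_p$. Take $r\in(0,1)$ and $\vp>0$. Let $X_1=r$ and $X_j=0$ for $j\ge3$, and let $X_2$ have the zero-mean law
\begin{equation*}
	\P(X_2=-1)=\frac\vp{1+\vp},\qquad\P(X_2=\vp)=\frac1{1+\vp}.
\end{equation*}
Then
\begin{equation*}
	C\ge\frac{\E|r+X_2|^p-r^p}{\E|X_2|^p}
	=\frac{\vp\big((1-r)^p-r^p\big)+(r+\vp)^p-r^p}{\vp+\vp^p}
	\xrightarrow[\vp\downarrow0]{}\ell(r),
\end{equation*}
so that $C\ge C_p$.

To center $X_1$ as well, take any $q\in(0,1)$ and let $X_1$ be a two-valued zero-mean variable, independent of $X_2$, with $\P(X_1=r)=q$. By Jensen's inequality, the other value of $X_1$ makes a nonnegative contribution to $\E|X_1+X_2|^p-\E|X_1|^p$. The same limit now gives $C\ge q\,\ell(r)$, and again $C\ge C_p$.
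\end{proof}

Summing a tangent inequality along the partial sums is a standard method in uniformly smooth spaces. For bounds in such spaces, see the account of the work of Woyczy\'nski and Hoffmann-J{\o}rgensen in \cite[\S1.2.4]{AFA}. The use of highly skewed laws to show optimality also follows \cite{AFA}.

\section{Extensions and complements}\label{extensions}

\subsection{General moment functions}

Homogeneity served only to normalize $y$ in the proof of Lemma~\ref{lem}, and so the argument is not tied to powers. Let $f\in C^1[0,\infty)$ be a nonzero function such that
\begin{equation}\label{eq:class}
	f(0)=f'(0)=0\quad\text{and}\quad f'\text{ is nondecreasing and concave}.
\end{equation}
Then $f>0$ on $(0,\infty)$, and we may define
\begin{equation*}
	L_s(a):=f(s-a)-f(a)+sf'(a),\qquad C_f:=\sup_{0<a<s}\frac{L_s(a)}{f(s)}.
\end{equation*}

\begin{theorem}\label{th:f}
For every nonzero $f\in C^1[0,\infty)$ satisfying \eqref{eq:class} and every v-martingale $(S_j)_{j=1}^n$ in $H$,
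\begin{equation}\label{eq:f}
	\E f(\|S_n\|)\le\E f(\|X_1\|)+C_f\sum_{j=2}^n\E f(\|X_j\|).
\end{equation}
The constant $C_f$ is the best possible if $H\ne\{0\}$ and $n\ge2$.
\end{theorem}

\begin{proof}
By \eqref{eq:class}, $f'(t)/t$ is nonincreasing, whence $tf'(t)\le2f(t)$. Taking $t=\max(a,s)$, we see that
\begin{equation}\label{eq:int}
	sf'(a)\le2f(a)+2f(s)\quad\text{for }a,s\ge0.
\end{equation}
In particular, $C_f<\infty$. Also, $C_f\ge1$, because $L_s(0+)=f(s)$.

Put $J_f(x):=f'(\|x\|)\,x/\|x\|$ for $x\ne0$, and $J_f(0):=0$. Let us check that
\begin{equation}\label{eq:tangent f}
	f(\|x+y\|)-f(\|x\|)-\ip{J_f(x)}y\le C_f\,f(\|y\|).
\end{equation}
We may assume that $a:=\|x\|$ and $s:=\|y\|$ are positive. The left-hand side is $R(b)$, where $b:=\|x+y\|$ and now
\begin{equation*}
	R(t):=f(t)-f(a)-\frac{f'(a)}{2a}\,(t^2-a^2-s^2),\qquad
	R'(t)=t\Big(\frac{f'(t)}t-\frac{f'(a)}a\Big).
\end{equation*}
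As before, $R$ is nondecreasing on $[0,a]$ and nonincreasing on $[a,\infty)$. If $a\le s/2$, then $b\ge s-a\ge a$, and so $R(b)\le R(s-a)=L_s(a)$. If $a>s/2$, then
\begin{equation*}
	R(b)\le R(a)=\frac{s^2f'(a)}{2a}\le sf'(s/2)=L_s(s/2).
\end{equation*}
This proves \eqref{eq:tangent f}.

Assume that the right-hand side of \eqref{eq:f} is finite. If $\E f(\|S_{j-1}\|)<\infty$, then $\|J_f(S_{j-1})\|\,\|X_j\|$ is integrable by \eqref{eq:int}, so that $\E\ip{J_f(S_{j-1})}{X_j}=0$. Therefore
\begin{equation*}
	\E f(\|S_j\|)\le\E f(\|S_{j-1}\|)+C_f\E f(\|X_j\|)<\infty,
\end{equation*}
and \eqref{eq:f} follows by induction.

Finally, given $0<a<s$, take the example with $X_1=r:=a/s$ from the proof of Theorem~\ref{th:main} and multiply it by $s$. Since $f(\vp s)=o(\vp)$ as $\vp\downarrow0$, any admissible constant is at least $L_s(a)/f(s)$.
\end{proof}

For $H=\R$, Theorem~\ref{th:f} is contained in \cite[Theorem~1.1]{AFA}. Earlier, Alsmeyer and R\"osler \cite{AR} had shown that $2$ is the best constant valid for all such $f$ and all real martingales. The transfer theorem of \cite{spherical} concerns only powers and so does not cover \eqref{eq:f}.

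\subsection{Transfer of other inequalities for $p$th moments}

In \cite[Theorem~4.1]{spherical}, the averaging argument for \eqref{eq:main} is also stated as a general principle. It was not used above; we include it with a proof for completeness. A property $\PP$ of $n$-tuples of random vectors is called \emph{linearly invariant} if it is preserved when the same bounded linear map between separable Hilbert spaces is applied to all $n$ vectors.

\begin{theorem}[Pinelis]\label{th:transfer}
Let $\PP$ be linearly invariant, let $p>0$, and let $a_k$ and $b_{k,j}$ be real numbers, for $1\le k\le K$ and $1\le j\le n$. Write $Z_k:=\sum_{j=1}^n b_{k,j}X_j$. If the inequality
\begin{equation}\label{eq:transfer}
	\sum_{k\colon a_k<0}|a_k|\,\E\|Z_k\|^p\le\sum_{k\colon a_k>0}a_k\E\|Z_k\|^p,
\end{equation}
with both sides in $[0,\infty]$, holds for all real-valued $X_1,\dots,X_n$ with property $\PP$, then it holds for all $H$-valued $X_1,\dots,X_n$ with property $\PP$.
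\end{theorem}

\begin{proof}
Let $e_1,e_2,\dots$ be an orthonormal basis of $H$, continued by zero vectors if it is finite. For $t\in\R^d$, put $A_tx:=\sum_{i\le d}t_i\ip x{e_i}$. Under the standard Gaussian measure $\gamma_d$ on $\R^d$, the variable $t\mapsto A_tx$ is centered normal. So, with $m_p:=\int|u|^p\,\gamma_1(du)$,
\begin{equation*}
	\int_{\R^d}|A_tx|^p\,\gamma_d(dt)
	=m_p\Big(\sum_{i\le d}\ip x{e_i}^2\Big)^{p/2}\uparrow m_p\|x\|^p
	\quad\text{as }d\to\infty.
\end{equation*}
Apply \eqref{eq:transfer} to $A_tX_1,\dots,A_tX_n$, integrate in $t$ by Tonelli's theorem, and let $d\to\infty$ by monotone convergence.
\end{proof}

This last proof is the classical Gaussian averaging associated with Marcinkiewicz and Zygmund \cite{MZ}. It differs from the argument in \cite{spherical} only in that the normalizing constant does not depend on $d$. Like that argument, it needs the real-valued inequality as an input, whereas Lemma~\ref{lem} settles the real and the vector cases of \eqref{eq:main} together.

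\begin{thebibliography}{9}

\bibitem{AR}
G.~Alsmeyer and U.~R\"osler, \emph{The best constant in the Topchii--Vatutin inequality for martingales}, Statist. Probab. Lett. \textbf{65} (2003), 199--206.

\bibitem{FS}
R.~L. Frank and R.~Seiringer, \emph{Non-linear ground state representations and sharp Hardy inequalities}, J. Funct. Anal. \textbf{255} (2008), 3407--3430; numbering as in arXiv:0803.0503.

\bibitem{HT}
Y.~C. Huang and X.~Tong, \emph{On $L^p$-Hardy inequalities for magnetic $p$-Laplacians}, arXiv:2508.09483 (2025).

\bibitem{MZ}
J.~Marcinkiewicz and A.~Zygmund, \emph{Quelques in\'egalit\'es pour les op\'erations lin\'eaires}, Fund. Math. \textbf{32} (1939), 115--121.

\bibitem{AFA}
I.~Pinelis, \emph{Best possible bounds of the von Bahr--Esseen type}, Ann. Funct. Anal. \textbf{6} (2015), no.~4, 1--29; numbering as in arXiv:1008.5350.

\bibitem{spherical}
I.~Pinelis, \emph{Multidimensional probability inequalities via spherical symmetry}, arXiv:2210.04391 (2022).

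\bibitem{BE}
B.~von Bahr and C.-G. Esseen, \emph{Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$}, Ann. Math. Statist. \textbf{36} (1965), 299--303.

\bibitem{xu}
H.-K. Xu, \emph{Inequalities in Banach spaces with applications}, Nonlinear Anal. \textbf{16} (1991), 1127--1138.

\end{thebibliography}

\end{document}
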